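# VECTOR OPTIMIZATION PROBLEMS WITH UNBOUNDED FEASIBLE SETS: STABILITY CRITERIA AND RATES

Claude

*Autonomous unpublished manuscript*

UDC 519.8

We study how the solutions of the vector problem

$$(C,X):\ \text{"max"}\ \{Cx:\ x\in X\} \tag{1}$$

respond to small changes in the real $L\times n$ matrix $C$. Throughout, $X\subseteq\mathbf R^n$ is nonempty and closed, and it may be unbounded.

Kozeratskaya [1, Proposition 6] proved that, for compact $X$, problem (1) is stable in the decision space exactly when the efficient solutions are dense among the weakly efficient ones. For integer and combinatorial counterparts, see [2, 3]. Unbounded problems have been approached through recession cones [4, 5]. In particular, Nghi, Kien, and Tuyen [5, Theorem 4.1] prove upper semicontinuity of the weakly efficient set under a coercivity assumption that forces this set to be compact. Our results also cover unbounded solution sets.

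Sec. 1 contains the definitions and three lemmas.

Sec. 2 extends the criterion of [1] to sums of a compact set and a finitely generated semigroup. These include all mixed-integer linear feasible sets with a rational constraint matrix. For such sets, almost every matrix near which the problem stays solvable gives a stable problem. Among closed convex cones and integer semigroups with a pointed asymptotic cone, the criterion holds for no other sets.

Sec. 3 characterizes stability in the space of alternatives for every closed $X$.

Sec. 4 estimates how far new solutions can lie from the old ones when $C$ changes by $\delta$ in a stable mixed-integer linear problem with a rational constraint matrix. The distance is $O(\delta)$ if $C$ is rational or avoids a closed null set. It is $O(\delta^\gamma)$ with an explicit $\gamma>0$ if $C$ and the right-hand side are algebraic. For data from one quadratic field $\gamma=1/2$, and this is best possible. For arbitrary real $C$ the convergence can be arbitrarily slow.

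**1.** Vectors carry the maximum norm and matrices the induced norm. Vector inequalities are componentwise, $e=(1,\dots,1)^T$, and $O_\varepsilon Y=\{x:\operatorname{dist}(x,Y)\le\varepsilon\}$.

The set $\Pi(C,X)$ of efficient solutions consists of those $x\in X$ for which no $y\in X$ satisfies $Cy\ge Cx$, $Cy\ne Cx$. The set $P(C,X)\supseteq\Pi(C,X)$ of weakly efficient solutions consists of those for which no $y\in X$ satisfies $Cy>Cx$. Strict inequalities survive small perturbations, so the mapping $C\mapsto P(C,X)$ has a closed graph.

**Definition 1** [1]. Problem (1) is *stable in the decision space* if, given $\varepsilon>0$, all $C'$ sufficiently close to $C$ satisfy $\varnothing\ne\Pi(C',X)\subseteq O_\varepsilon\Pi(C,X)$. It is *stable in the space of alternatives* if the same holds with $\varnothing\ne C'\Pi(C',X)\subseteq O_\varepsilon(C\Pi(C,X))$.

The asymptotic cone $X^\infty$ consists of all limits of sequences $t_jx_j$ with $x_j\in X$ and $t_j\downarrow0$. Put $K(C)=\{r:Cr\ge0\}$. We shall use the conditions

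$$X^\infty\cap K(C)=\{0\}, \tag{2}$$

$$\operatorname{cl}\Pi(C,X)=P(C,X). \tag{3}$$

The first lemma is a standard recession argument, cf. [4, 5].

**LEMMA 1.** If (2) holds, then it holds for all nearby matrices, and for each $x\in X$ there is $y\in\Pi(C,X)$ with $Cy\ge Cx$. If (2) fails, then $\Pi(C',X)=\varnothing$ for some $C'$ arbitrarily close to $C$.

**Proof.** The first claim follows from compactness of the set of unit vectors of $X^\infty$. Under (2), the closed set $\{y\in X:Cy\ge Cx\}$ is bounded, and a maximizer of $e^TCy$ on it is efficient. If $0\ne r\in X^\infty\cap K(C)$, put $C'=C+\delta er^T$ with $\delta>0$. Then $C'r>0$, so all the perturbed criteria tend to $+\infty$ along one sequence in $X$. Q.E.D.

For $\lambda>0$ let $T_\lambda=I+(\lambda-1)ee^T/L$. Then $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$. The matrices $T_\lambda C$ are the perturbations used in [1], with equal weights, and the next lemma restates [1, Propositions 3 and 4].

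**LEMMA 2.** If $\lambda>\lambda'>0$, then $P(T_\lambda C,X)\subseteq\Pi(T_{\lambda'}C,X)$.

**Proof.** The matrix $T_{\lambda/\lambda'}$ has positive entries. It therefore maps nonzero nonnegative vectors to positive vectors. Q.E.D.

**LEMMA 3.** The set $E$ of matrices violating (3) has Lebesgue measure zero. For each $C$, the set $\{\lambda:T_\lambda C\in E\}$ is at most countable.

**Proof.** For an open ball $B$ with rational center and radius, let $Y_B=\{C:P(C,X)\cap B\ne\varnothing\}$. This set is $\sigma$-compact because the graph of $P$ is closed. Hence

$$E_B=\{C\in Y_B:\ T_{1+1/j}C\notin Y_B\ \text{ for all } j\ge1\}$$

is a Borel set. If $C\in E$, then some $B$ meets $P(C,X)$ and misses $\Pi(C,X)$, and Lemma 2 gives $C\in E_B$.

By the same lemma, the sets $P(T_\lambda C,X)$ decrease as $\lambda$ grows. Thus, for any $C$, at most one $\lambda$ satisfies $T_\lambda C\in E_B$. This proves the second claim. It also shows that the uncountably many sets $T_\lambda E_B$ are pairwise disjoint. They are invertible linear images of $E_B$, so $E_B$ is null. Q.E.D.

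**2.** We now introduce the class of sets for which (2) and (3) characterize stability.

**Definition 2.** The set $X$ is *of finite type* if

$$X=F+W\mathbf Z_+^k, \tag{4}$$

where $F$ is an arbitrary nonempty compact set and $W$ is a real $n\times k$ matrix.

Compact sets correspond to $W=0$. The sum of a compact set and a polyhedral cone is of finite type, since $W\mathbf R^k_+=W[0,1]^k+W\mathbf Z^k_+$. So is every nonempty set

$$X=\{x\in\mathbf Z^{n_1}\times\mathbf R^{n-n_1}:\ Ax\le b\},\qquad A\text{ rational},\ b\text{ real}. \tag{5}$$

To see this, follow Meyer [6] and write $\{x:Ax\le b\}=Q_0+W\mathbf R^k_+$, with a polytope $Q_0$ and an integer matrix $W$. Separating integer parts gives (4) with

$$F=(Q_0+W[0,1]^k)\cap(\mathbf Z^{n_1}\times\mathbf R^{n-n_1}).$$

Here $X^\infty=\{r:Ar\le0\}$. The set $F$ is a finite union of polytopes, whose vertices can be taken over the field generated by the entries of $b$.

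The next proof rests on Dickson's lemma: every sequence in $\mathbf Z^k_+$ has a componentwise nondecreasing subsequence. Blanco and Puerto [7, Lemma 2.2] applied it to the dominated points of pure integer problems with a fixed criterion matrix.

**Proposition 1.** Let $X$ be of finite type. For every $C$ and every $\varepsilon>0$, all $C'$ sufficiently close to $C$ satisfy $P(C',X)\subseteq O_\varepsilon P(C,X)$.

**Proof.** Otherwise there are $C_j\to C$ and points $x_j=f_j+Wm_j\in P(C_j,X)$ outside $O_\varepsilon P(C,X)$, with $f_j\in F$ and $m_j\in\mathbf Z^k_+$. Passing to a subsequence, assume that $f_j\to f\in F$ and $m_1\le m_2\le\cdots$.

We claim that $f+Wm_i\in P(C,X)$ for every $i$. If not, fix $i$ and $y\in X$ with $C(y-f-Wm_i)>0$. For $j\ge i$, the point $y_j=y+W(m_j-m_i)$ belongs to $X$, and

$$C_j(y_j-x_j)=C_j(y-f_j-Wm_i)\to C(y-f-Wm_i)>0.$$

For large $j$ this contradicts $x_j\in P(C_j,X)$, which proves the claim.

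It follows that $\operatorname{dist}(x_j,P(C,X))\le\|f_j-f\|\to0$, contrary to the choice of $x_j$. Q.E.D.

This gives our main criterion. For compact $X$ condition (2) is automatic, and we recover [1, Proposition 6].

**Proposition 2.** Let $X$ be of finite type, for instance of the form (5), and let $C$ be any real matrix. Problem (1) is stable in the decision space if and only if (2) and (3) hold.

**Proof.** Assume (2) and (3). For $C'$ close to $C$, Lemma 1 and Proposition 1 give

$$\varnothing\ne\Pi(C',X)\subseteq P(C',X)\subseteq O_\varepsilon P(C,X)=O_\varepsilon\Pi(C,X).$$

Conversely, stability implies (2) by Lemma 1. For $\lambda<1$ close to 1, Lemma 2 gives $P(C,X)\subseteq\Pi(T_\lambda C,X)\subseteq O_\varepsilon\Pi(C,X)$. Since $\varepsilon$ is arbitrary and $P(C,X)$ is closed, (3) follows. Q.E.D.

Taking $\varepsilon<1$, we obtain the pure integer case.

**COROLLARY 1.** Let $X=\{x\in\mathbf Z^n:Ax\le b\}\neq\varnothing$ with $A$ rational. We have $\varnothing\ne\Pi(C',X)\subseteq\Pi(C,X)$ for all $C'$ near $C$ if and only if $\Pi(C,X)=P(C,X)$ and the system $Ar\le0$, $Cr\ge0$ has no nonzero real solution.

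Proposition 2 and Lemmas 1 and 3 also strengthen the density statement [1, Corollary 4].

**COROLLARY 2.** If $X$ is of finite type, the matrices for which (1) is stable in the decision space form a subset of full measure in the open set defined by (2).

The next proposition shows that Definition 2 cannot be relaxed within two natural families.

**Proposition 3.** Let $M$ be either a closed convex cone in $\mathbf R^n$ or a subset of $\mathbf Z^n$ that contains 0 and is closed under addition. Suppose that $M^\infty$ contains no line. Conditions (2) and (3) imply stability of $(C,M)$ in the decision space for all $L$ and $C$ if and only if $M$ is of finite type.

**Proof.** By Proposition 2, only necessity remains. Assume that (2) and (3) always imply stability.

If $r=\sum a_ix_i$ with $a_i\ge0$ and $x_i\in M$, then $t\sum\lfloor a_i/t\rfloor x_i\to r$ as $t\downarrow0$. Hence $M^\infty$ is the closed convex cone generated by $M$, and

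$$\operatorname{dist}(r,tM)\to0\quad\text{as }t\downarrow0,\qquad r\in M^\infty. \tag{6}$$

We show that finitely many points of $M$ generate $M^\infty$. Restricting the criteria to the span of $M$, we may assume that $M^\infty$ has interior points and that $n\ge2$, since smaller dimensions are trivial. Choose a row vector $u_0$ that is negative on $M^\infty\setminus\{0\}$. Let $U$ be the compact set of unit row vectors $u$ such that $u\le0$ on $M^\infty$ and $M^\infty\cap u^\perp\ne\{0\}$.

Fix $u\in U$. Let $C$ have $n$ rows $\lambda u+u_0$ and $n$ rows $\lambda u-u_0$. This matrix satisfies (2). It is obtained from the matrix with $\lambda=1$ by applying $T_\lambda$, so Lemma 3 lets us fix $\lambda>0$ for which (3) holds. Then $(C,M)$ is stable. Moreover,

$$\Pi(C,M)^\infty\subseteq u^\perp. \tag{7}$$

Indeed, suppose that $t_jx_j\to r'$ with $x_j\in\Pi(C,M)$, $t_j\downarrow0$, and $ur'<0$. Choose $r\in M^\infty\cap u^\perp$ with $u_0r=u_0r'$. Then $C(r-r')>0$. By (6) there are $y_j\in M$ with $t_jy_j\to r$. For large $j$ we get $Cy_j>Cx_j$, which is impossible.

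Let $u'\in U$ be close to $u$, and let $v_1,\dots,v_n$ be linearly independent rows close to $u_0$. The matrix $C'$ with rows $\lambda u'\pm v_i$ then satisfies (2), and $\Pi(C',M)\subseteq O_1\Pi(C,M)$. Take $r\in M^\infty$ with $u'r=0$. By (6) and Lemma 1, there are $x_j\in M$ with $x_j/j\to r$ and $y_j\in\Pi(C',M)$ with $C'y_j\ge C'x_j$. By (2) the sequence $y_j/j$ is bounded. Each of its limit points $r'$ satisfies $C'(r'-r)\ge0$, so

$$|v_i(r'-r)|\le\lambda u'r'\le0,\qquad i=1,\dots,n.$$

Thus $r'=r$. Hence $r\in\Pi(C,M)^\infty$, and (7) gives $ur=0$.

We have shown that $M^\infty\cap(u')^\perp\subseteq u^\perp$ for all $u'\in U$ near $u$. By compactness, finitely many supporting hyperplanes $u_1^\perp,\dots,u_s^\perp$ cover the boundary of $M^\infty$. The connected set $\{r:u_ir<0,\ 1\le i\le s\}$ contains the interior of $M^\infty$ and misses its boundary, so it equals that interior. Therefore $M^\infty$ is polyhedral.

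Suppose that an extreme ray of $M^\infty$ contains no nonzero point of $M$. Write this ray as $M^\infty\cap u^\perp$ with $u\in U$, and let $C$ have rows $u$ and $u_0$. Then (2) holds and $\Pi(C,M)=P(C,M)=\{0\}$. However, $u-\delta u_0$ is unbounded above on $M$ for every $\delta>0$. By Lemma 1, the problem with rows $u-\delta u_0$ and $u_0$ has an unbounded efficient set. This contradicts stability.

Thus $M^\infty=W\mathbf R^k_+$, where the columns of $W$ belong to $M$. If $M$ is a cone, we are done. If $M\subseteq\mathbf Z^n$, each point of $M$ has the form $f+Wm$ with $m\in\mathbf Z^k_+$ and $f$ in the finite set $\mathbf Z^n\cap W[0,1]^k$. For each such $f$, the set $\{m\in\mathbf Z^k_+:f+Wm\in M\}$ has finitely many minimal elements, by Dickson's lemma. The corresponding points $f+Wm$ form a finite set $F$ with $M=F+W\mathbf Z^k_+$. Q.E.D.

**Example.** Let $X=\{x\in\mathbf Z^2:0\le x_2\le\sqrt2\,x_1\}$, and let $C$ have rows $(-\sqrt2,1)$ and $(-1,0)$. Then (2) holds and $\Pi(C,X)=P(C,X)=\{0\}$. The problem is unstable by the extreme-ray argument above. Hence rationality of $A$ in (5) cannot be dropped.

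**3.** In the space of alternatives no structure of $X$ is needed. The following statement removes boundedness from [1, Proposition 13]. Its first condition is the linear case of the coercivity assumption in [5], and the sufficiency proof follows the argument given there. The point is that this condition is also necessary.

**Proposition 4.** For every nonempty closed $X$, problem (1) is stable in the space of alternatives if and only if

$$Cr<0\ \text{ for all } r\in X^\infty\setminus\{0\},\qquad \operatorname{cl}(C\Pi(C,X))=CP(C,X). \tag{8}$$

In this case $P(C,X)$ is compact.

**Proof.** Assume (8). By Lemma 1, nearby problems have efficient solutions. Let $C_j\to C$ and $x_j\in\Pi(C_j,X)$, and fix $y\in X$. If $\|x_j\|\to\infty$ along a subsequence, we may assume that $x_j/\|x_j\|\to r\in X^\infty$. Then $C_j(x_j-y)/\|x_j\|\to Cr<0$, contrary to efficiency of $x_j$. So $\{x_j\}$ is bounded, and its limit points lie in $P(C,X)$. By the second condition in (8), $\operatorname{dist}(C_jx_j,C\Pi(C,X))\to0$. This proves stability.

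Conversely, assume stability. Then (2) holds by Lemma 1. If $P(C,X)$ is unbounded, there are $x_j\in P(C,X)$ and a row vector $u$ with $ux_j\to+\infty$. Put $C'=C+\delta eu$ with a small fixed $\delta>0$. Lemma 1 gives $y_j\in\Pi(C',X)$ with $C'y_j\ge C'x_j$. Stability with $\varepsilon=1$ gives $y_j'\in X$ such that

$$Cy_j'\ge C'y_j-2e\ge Cx_j+(\delta ux_j-2)e.$$

For large $j$ this contradicts $x_j\in P(C,X)$. Hence $P(C,X)$ is compact.

By stability, $C'\Pi(C',X)$ is now bounded for each $C'$ near $C$. By Lemma 1, every row of such a matrix is bounded above on $X$. If a row $c$ of $C$ had $cr\ge0$ for some nonzero $r\in X^\infty$, then $c+\delta r^T$ would be unbounded above on $X$. This proves the first condition in (8).

Finally, let $x\in P(C,X)$. By Lemma 2, $x\in\Pi(T_\lambda C,X)$ for $\lambda<1$. Letting $\lambda\uparrow1$ and using stability, we obtain $Cx\in\operatorname{cl}(C\Pi(C,X))$. Since $CP(C,X)$ is compact, the second condition follows. Q.E.D.

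For bounded $X$, stability in the decision space implies stability in the space of alternatives [1, Proposition 9]. By Proposition 4, the latter stability is impossible when $\Pi(C,X)$ is unbounded. The former is possible, as Proposition 6 below shows.

**4.** In this section $X$ has the form (4), where $W$ is an integer matrix and $F$ is a finite union of polytopes $F_i$. This covers all sets (5). Put

$$\omega(\delta)=\sup\{\operatorname{dist}(x,P(C,X)):\ x\in P(C',X),\ \|C'-C\|\le\delta\},$$

with $\sup\varnothing=0$. If problem (1) is stable in the decision space, then by (3)

$$\Pi(C',X)\subseteq O_{\omega(\delta)}\Pi(C,X)\quad\text{whenever }\|C'-C\|\le\delta.$$

For bounded $X$, a linear estimate of $\omega$ follows from error bounds for piecewise linear functions, cf. [8]. For unbounded $X$ there are infinitely many pieces, and the rate depends on the arithmetic of $C$.

**Proposition 5.** The following estimates hold as $\delta\to0$.

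a) There is a closed semialgebraic set $\Sigma\subset\mathbf R^{L\times n}$ of dimension less than $Ln$, depending only on $W$ and $L$, such that $\omega(\delta)=O(\delta)$ if $C\notin\Sigma$ or if $C$ is rational.

b) If the entries of $C$ and the coordinates of the vertices of all $F_i$ lie in a real number field $\mathbb K$ of degree $d\ge2$, then

$$\omega(\delta)=O(\delta^\gamma),\qquad \gamma=\frac1{d(d-1)^{2k}}.$$

Besides elementary polyhedral theory [9], the proof uses three classical facts.

*Hoffman's bound* [10]. For each matrix $A$ there is $\kappa$ such that, whenever the system $Az\ge b$ is consistent, every $z$ lies within $\kappa\|(b-Az)^+\|$ of a solution.

*Khinchin's flatness theorem* [11, Chap. VII]. Let $\Gamma$ be a lattice of full rank in a finite-dimensional space $V$. If a convex body in $V$ misses $\Gamma$, then some nonzero linear form, integer-valued on $\Gamma$, varies on the body by at most a constant depending only on $\dim V$.

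*Liouville's inequality.* Fix finitely many elements of $\mathbb K$. Any nonzero combination of them with integer coefficients of modulus at most $H$ has modulus at least $cH^{1-d}$, where $c>0$ does not depend on $H$. This follows by clearing denominators and taking the field norm.

All constants below may depend on $C$, $F$, $W$, and $\mathbb K$. Put $G=CW$. For $J\subseteq\{1,\dots,k\}$ let

$$D_J=\{z\in\mathbf R^k:\ z_J\ge0,\ Gz\ge0\},$$

and let $V_J$ be the smallest subspace that contains $D_J$ and is spanned by integer vectors. We speak of the *rational case* if $V_J=\operatorname{span}D_J$ for all $J$, and of the *algebraic case* under the hypothesis of b).

Part a) reduces to the rational case. This is clear for rational $C$. To define $\Sigma$, consider the open semialgebraic sets

$$\Omega_J=\{C:\ CWz>0\text{ for some } z\text{ with } z_J\ge0\}.$$

Let $\Sigma$ be the union of their boundaries, which is closed, semialgebraic, and of dimension less than $Ln$. If $C\in\Omega_J$, then $D_J$ has interior points and spans $\mathbf R^k$. If $C\notin\operatorname{cl}\Omega_J$, then $Wz=0$ for every $z\in D_J$, since otherwise $C+\delta e(Wz)^T\in\Omega_J$ for all $\delta>0$. Then $D_J=\{z:z_J\ge0,\ Wz=0\}$ is a rational cone. Hence every $C\notin\Sigma$ falls under the rational case.

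We shall relax integer steps to steps in $\mathbf Z^k+V_J$. The next lemma, a variant of the quantitative Kronecker theorem, controls the error of rounding them back. Put $\kappa_0=\|C\|\operatorname{diam}F+2$.

**LEMMA 4.** In either case there is $\kappa_1\ge2$ with the following property. Let $H\ge1$, $a\in\mathbf Z^J_+$, $\|a\|\le H$, and $\|y\|\le\kappa_0$. Suppose that the polyhedron $Q=\{z:z_J\ge-a,\ Gz\ge y\}$ meets $\mathbf Z^k+V_J$. Then:

1) $Q$ meets $h+V_J$ for some $h\in\mathbf Z^k$ with $\|h\|\le\kappa_1H$;

2) for every $N\ge\kappa_1H$ there is $z\in\mathbf Z^k$ with

$$\|z\|\le N,\qquad z_J\ge-a,\qquad Gz\ge y-\eta(N)e.$$

Here $\eta(N)=0$ in the rational case, and $\eta(N)=\kappa_1N^{-1/(d-1)}$ in the algebraic case.

**Proof.** Each minimal face of $Q$ is the solution set of a subsystem of equations, so it contains a point of norm $O(H)$. The polyhedron $Q$ is the sum of the convex hull of these points and the cone $D_J\subseteq V_J$. Consequently there is $\zeta\in Q\cap(\mathbf Z^k+V_J)$ with $\|\zeta\|=O(H)$.

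The lattice $\Gamma=V_J\cap\mathbf Z^k$ has full rank in $V_J$. We may therefore write $\zeta=h+v$ with $h\in\mathbf Z^k$, $v\in V_J$, and $\|v\|=O(1)$. This proves 1).

If $V_J=\{0\}$, then $z=\zeta$ satisfies 2). Otherwise fix finitely many generators $g_i$ of the cone $D_J$, with entries in $\mathbb K$ in the algebraic case. Put $S_T=\sum_i[0,T]g_i\subseteq D_J$.

In the rational case the $g_i$ span $V_J$. For a fixed large $T$, every translate of $S_T$ in $V_J$ then meets $\Gamma$. Choose $g\in S_T$ with $v+g\in\Gamma$. The point $z=\zeta+g$ is an integer point of $Q$ of norm $O(H)$.

In the algebraic case, let $B$ be the unit ball of $V_J$, and suppose that $v+S_T+\rho B$ misses $\Gamma$ for some $T,\rho>0$. The flatness theorem gives a nonzero form $\ell$, integer-valued on $\Gamma$, with

$$\rho\|\ell\|=O(1),\qquad T|\ell(g_i)|=O(1)\ \text{ for all } i.$$

The kernel of $\ell$ is a proper subspace of $V_J$ spanned by integer vectors. By minimality of $V_J$, some $\ell(g_i)$ is nonzero. In a fixed basis of $\Gamma$, the form $\ell$ has integer coefficients $O(1/\rho)$, and $g_i$ has coordinates in $\mathbb K$. Liouville's inequality gives $|\ell(g_i)|\ge c\rho^{d-1}$, whence $T\rho^{d-1}=O(1)$.

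Now take $T=N/(2\sum\|g_i\|)$ and $\rho=c'N^{-1/(d-1)}$, with the constant $c'$ so large that the last bound fails. We obtain an integer point $z=\zeta+g+\xi$ with $g\in D_J$, $\|g\|\le N/2$, and $\|\xi\|\le\rho$.

If $\kappa_1$ is large enough, then $N\ge\kappa_1H$ ensures that $\rho<1$, $\|z\|\le N$, and $\|G\|\rho\le\eta(N)$. Since $\zeta+g\in Q$, we have $Gz\ge y-\eta(N)e$ and $z_j>-a_j-1$ for $j\in J$. Integrality gives $z_J\ge-a$. Q.E.D.

For $a\in\mathbf Z^J_+$ and $0\le t\le1$, let $U_J(a,t)$ be the set of $f\in F$ for which some $f'\in F$ and $\zeta\in\mathbf Z^k+V_J$ satisfy

$$\zeta_J\ge-a,\qquad C(f'-f)+G\zeta>te. \tag{9}$$

Lemma 4 applies to (9) with $y=C(f-f')+t'e$, where $t'$ is slightly greater than $t$.

**LEMMA 5.** In either case there are a constant $\kappa_2$ and numbers $\theta(H)\in(0,1]$, $H\ge1$, with the following property. If $\|a\|\le H$, $0\le t\le\theta(H)$, and $f\in F\setminus U_J(a,t)$, then some $f_0\in F\setminus U_J(a,0)$ satisfies $\|f-f_0\|\le\kappa_2t$. In the algebraic case one may take $\theta(H)=cH^{1-d}$ with a constant $c>0$.

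**Proof.** For each $i$, consider (9) with $f'\in F_i$ and $\zeta=h+v$, $v\in V_J$. Treat $f,h,a,t$ as parameters, and eliminate $f'$ and $v$ by the Fourier–Motzkin method. The resulting nonstrict inequalities arise only from nonstrict ones, so they involve only $h$ and $a$. The strict inequalities have the form

$$\alpha_\nu f<\beta_\nu(h,a)+\sigma_\nu t,\qquad \nu\in I_i. \tag{10}$$

Here the index sets $I_i$ are finite and disjoint, and the functions $\beta_\nu$ are affine. All coefficients are fixed, and they lie in $\mathbb K$ in the algebraic case.

Call $(i,h)$ admissible if $h\in\mathbf Z^k$, $\|h\|\le\kappa_1H$, and the nonstrict inequalities hold. By part 1) of Lemma 4, a point of $F$ belongs to $U_J(a,t)$ exactly when it satisfies (10) for some admissible pair. Thus, for each admissible pair, the given $f$ violates (10) at some index $\nu=\nu(i,h)$.

Choose a polytope $F_{i_0}$ containing $f$, and consider the following system in $f_0$:

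$$f_0\in F_{i_0},\qquad \alpha_{\nu(i,h)}f_0\ge\beta_{\nu(i,h)}(h,a)\ \text{ for all admissible }(i,h). \tag{11}$$

Every solution lies in $F\setminus U_J(a,0)$. For each $\nu$ keep only the largest right-hand side. Then (11) becomes $\tilde Af_0\ge\tilde b$, where $\tilde A$ belongs to a finite list of matrices independent of $H$. The point $f$ violates this system by at most $O(t)$.

Suppose that the system is inconsistent. By Farkas' lemma, $\mu\tilde b>0$ for some $\mu$ in a fixed finite set of generators of the cone $\{\mu\ge0:\mu\tilde A=0\}$. Hence

$$0<\mu\tilde b=\mu(\tilde b-\tilde Af)\le O(t). \tag{12}$$

For a given $H$, the number $\mu\tilde b$ has only finitely many possible values. So (12) is impossible for $t\le\theta(H)$ if $\theta(H)$ is small enough.

In the algebraic case choose the generators $\mu$ over $\mathbb K$. Then $\mu\tilde b$ is a combination of finitely many fixed elements of $\mathbb K$ with integer coefficients $O(H)$. By Liouville's inequality, $\theta(H)=cH^{1-d}$ suffices.

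Thus (11) is consistent. Hoffman's bound, applied to the finite list of matrices, gives a solution within $O(t)$ of $f$. Q.E.D.

**Proof of Proposition 5.** Let $\|C'-C\|\le\delta$ and $x=f+Wm\in P(C',X)$, with $f\in F$ and $m\in\mathbf Z^k_+$. Put $\kappa_3=1+\operatorname{diam}F+\|W\|$. Suppose that $H\ge1$ and $N\ge\kappa_1H$ are such that no coordinate of $m$ lies in the interval $(H,N)$, and that

$$t:=\eta(N)+\kappa_3\delta N\le\theta(H). \tag{13}$$

We first prove that

$$\operatorname{dist}(x,P(C,X))\le\kappa_2t. \tag{14}$$

Let $J=\{j:m_j\le H\}$ and $a=m_J$. If $f\in U_J(a,t)$, part 2) of Lemma 4 gives $f'\in F$ and $z\in\mathbf Z^k$ with

$$\|z\|\le N,\qquad z_J\ge-m_J,\qquad C(f'-f)+Gz>\kappa_3\delta Ne.$$

Since $m_j\ge N$ for $j\notin J$, we have $m+z\ge0$. The point $x'=f'+W(m+z)$ is therefore feasible, and $\|x'-x\|\le\kappa_3N$. It follows that $C'(x'-x)>0$, a contradiction.

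Hence $f\notin U_J(a,t)$, and Lemma 5 gives $f_0\in F\setminus U_J(a,0)$ within $\kappa_2t$ of $f$. If a feasible point $f'+Wm'$ satisfied $C(f'+Wm')>C(f_0+Wm)$, then $\zeta=m'-m$ would show that $f_0\in U_J(a,0)$. So $f_0+Wm\in P(C,X)$, which proves (14).

It remains to choose $H$ and $N$. For any numbers $H_0<\dots<H_{k+1}$, one of the $k+1$ intervals $(H_j,H_{j+1})$ contains none of the $k$ coordinates of $m$. We use that interval as $(H,N)$.

In the rational case take $H_j=\kappa_1^j$. Then $t\le\kappa_3\kappa_1^{k+1}\delta$, and (13) holds once $\delta$ is below a threshold independent of $x$. Now (14) proves a).

In the algebraic case put $H_{j+1}=\Lambda H_j^{(d-1)^2}$. Then

$$\eta(H_{j+1})=\kappa_1\Lambda^{-1/(d-1)}H_j^{1-d},$$

so we can fix $\Lambda\ge\kappa_1$ for which $2\eta(H_{j+1})\le\theta(H_j)$. Determine $H_0$ from the equation $\kappa_3\delta H_{k+1}=\eta(H_{k+1})$. This gives

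$$H_{k+1}=\mathrm{const}\cdot\delta^{-(d-1)/d},\qquad H_1=\mathrm{const}\cdot H_{k+1}^{1/(d-1)^{2k}},$$

and $H_0\ge1$ for small $\delta$. For $N\le H_{k+1}$ we have $\kappa_3\delta N\le\eta(N)$. Hence $t\le2\eta(H_{j+1})\le\theta(H_j)$, so (13) holds. Finally, $t\le2\eta(H_1)=O(\delta^\gamma)$, and (14) proves b). Q.E.D.

For $d=2$ we have $\gamma=1/2$ in every dimension. The last proposition shows that this exponent is sharp and that no rate covers all real matrices. We do not claim that $\gamma$ is optimal for $d\ge3$.

**Proposition 6.** Let $\alpha>0$ be irrational, and let

$$X=\mathbf Z^2_+\times[0,1],\qquad C_\alpha=\begin{bmatrix}1&\alpha&1\\-1&-\alpha&-2\end{bmatrix}.$$

The problem $(C_\alpha,X)$ has an unbounded efficient set and is stable in the decision space. For all positive integers $p,q$,

$$\sup\{\operatorname{dist}(x,\Pi(C_\alpha,X)):\ x\in\Pi(C_{p/q},X)\}\ge\frac1{2q}. \tag{15}$$

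Consequently $\omega(\delta)\ge\sqrt\delta/2$ along a sequence $\delta\downarrow0$. Moreover, for every function $\psi$ with $\psi(\delta)\to0$ as $\delta\downarrow0$, there is an irrational $\alpha>0$ such that $\omega(\delta)>\psi(\delta)$ along a sequence $\delta\downarrow0$.

**Proof.** For any $\beta>0$ put $\tau_\beta(m)=m_1+\beta m_2$. Let $g_\beta(m)\in(0,1]$ be the gap between $\tau_\beta(m)$ and the next larger value of $\tau_\beta$ on $\mathbf Z^2_+$.

Passing from $(m,s)$ to $(m',s')$ changes the criterion vector of $C_\beta$ by $(u-\rho,\,2\rho-u)$, where $u=\tau_\beta(m')-\tau_\beta(m)$ and $\rho=s-s'$. A suitable $s'\in[0,1]$ makes this change nonnegative and nonzero exactly when $0<u\le2s$, and positive exactly when $0<u<2s$. Therefore

$$\Pi(C_\beta,X)=\{(m,s)\in X:\ 2s<g_\beta(m)\},$$

$$P(C_\beta,X)=\{(m,s)\in X:\ 2s\le g_\beta(m)\}.$$

So the efficient set is unbounded and (3) holds. The second row of $C_\beta$ is negative on the nonzero vectors of $X^\infty=\mathbf R^2_+\times\{0\}$, so (2) holds as well. Proposition 2 gives stability.

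For $\beta=p/q$ all gaps are at least $1/q$. For irrational $\alpha$ the function $\tau_\alpha$ is injective, and the number of its values in $[0,T]$ grows like $T^2$. Hence $\inf_m g_\alpha(m)=0$. Points with different integer parts $m$ are at distance at least 1, so (15) follows.

We have $\|C_\alpha-C_{p/q}\|=|\alpha-p/q|$. By Dirichlet's theorem this is less than $q^{-2}$ for infinitely many fractions, and (15) gives the square-root bound.

Given $\psi$, choose $\varepsilon_q\in(0,1/q)$ such that $\psi<1/(2q)$ on $(0,\varepsilon_q)$. Consider the numbers $\alpha>0$ for which, for infinitely many $q$, some $p$ satisfies $|\alpha-p/q|<\varepsilon_q$. They form a dense $G_\delta$ set, which contains irrational numbers by Baire's theorem. For these, (15) gives the last assertion. Q.E.D.
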